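# POLYNOMIAL RATES OF ASYMPTOTIC REGULARITY FOR THE ERGODIC MEANS OF NONEXPANSIVE SEMIGROUPS ON $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a nonexpansive semigroup on a real $L^p$ space, $1<p<\infty$, or on a nonexpansive retract of it. We prove that the mean over $[0,t]$ of a bounded orbit is an approximate fixed point with residual $O(t^{-\theta})$, where $\theta>0$ depends only on $p$. On an arbitrary closed convex subset of a Banach space with modulus of convexity of power type, we obtain the residual $O(\exp(-c\sqrt{\log t}))$. Both estimates also hold for the Cesàro means of one nonexpansive self-mapping. Outside Hilbert spaces, the general bounds previously known to us are at best logarithmic. We apply the first estimate to an explicit viscosity algorithm. We also show that Bruck's inequality, the classical tool for such questions, has no power-type form in $L^p[0,1]$ when $p$ is not an even integer.

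*Mathematics Subject Classification.* Primary: 47H20, 47H25; Secondary: 47H09, 46B20.

*Key words and phrases.* Nonexpansive semigroup, ergodic mean, asymptotic regularity, uniformly convex space, $p$-harmonic function, viscosity algorithm.

## 1. Preliminaries

Throughout, $X$ is a real Banach space and $C\subset X$ is nonempty, closed and convex. A mapping $T:C\to X$ is *nonexpansive* if its Lipschitz constant is at most $1$. We call $\|x-Tx\|$ the *residual* of $x$. It is a $2$-Lipschitz function of $x$.

The set $C$ is a *nonexpansive retract* if some nonexpansive $Q:X\to C$ fixes every point of $C$. In a Hilbert space every $C$ has this property, with $Q=P_C$. In $L^p$, examples are the whole space, the positive cone and all order intervals.

A *nonexpansive semigroup* on $C$ is a family $S=\{T(s):s\ge0\}$ of nonexpansive self-mappings of $C$ such that

(i) $T(0)=I$ and $T(s+t)=T(s)T(t)$;

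(ii) every orbit $s\mapsto T(s)x$ is continuous.

Its set of common fixed points is $F(S)$. For a semigroup and for a single mapping we write
$$\sigma_tx=\frac1t\int_0^tT(s)x\,ds,\qquad M_nx=\frac1n\sum_{i=0}^{n-1}T^ix .$$

Baillon [1] proved that the means $M_nx$ of a bounded orbit in a Hilbert space converge weakly to a fixed point. Strong convergence can fail, even for firmly nonexpansive mappings [4]. Iterative methods therefore rely on the residual of the mean. For bounded $C$ in a Hilbert space, Shimizu and Takahashi [15] showed that
$$\lim_{t\to\infty}\ \sup_{x\in C}\|\sigma_tx-T(h)\sigma_tx\|=0\qquad(h\ge0). \tag{1.1}$$
Plubtieng and Punpaeng [12] based a viscosity method on this fact. Later, Sahebi and Ebrahimi [14] used it to prove strong convergence of
$$x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)\,\sigma_{t_n}Q\omega_n . \tag{1.2}$$
Here $f$ is a contraction, $A$ is bounded, linear and strongly positive, $Q=P_C$, and $\omega_n$ is an average of resolvent steps for a system of equilibrium problems. The speed in (1.1) determines how long one must integrate at each step. In a Hilbert space, the computation of [1, 6] gives $O(\sqrt{h/t})$.

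That computation needs an inner product. The extension to Banach spaces is due to Bruck.

**Theorem 1.1** ([8]). *Let $X$ be uniformly convex, $C$ bounded and $\delta>0$. There are $\varepsilon>0$ and $n_0$ such that, for every nonexpansive $T:C\to C$, the following points have residual at most $\delta$:*

(i) *all convex combinations of points with residual at most $\varepsilon$;*

(ii) *all means $M_nx$ with $x\in C$ and $n\ge n_0$.*

In the same setting, Bruck found a strictly increasing continuous function $\Gamma$, with $\Gamma(0)=0$, such that
$$\Gamma\Big(\Big\|T\sum\lambda_ia_i-\sum\lambda_iTa_i\Big\|\Big)\le\max_{i,j}\big(\|a_i-a_j\|-\|Ta_i-Ta_j\|\big) \tag{1.3}$$
for all nonexpansive $T:C\to X$ and all finite convex combinations in $C$.

Recently, Freund and Kohlenbach [9] made these results quantitative. Their bound iterates a modulus of convexity a number of times that is a power of $1/\delta$. The resulting $n_0$ is at least exponential in a power of $1/\delta$, even in $L^p$. We know of no better general bound.

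We ask whether this exponential cost of leaving Hilbert space is real. It is not. For an orbit of diameter at most $D$ and $0<h\le t$, we prove
$$\|\sigma_tx-T(h)\sigma_tx\|\le cD\,(h/t)^{\theta}$$
when $C$ is a nonexpansive retract of $L^p$, $1<p<\infty$ (Theorem 3.3). We also prove
$$\|\sigma_tx-T(h)\sigma_tx\|\le c_1D\exp\big(-c_2\sqrt{\log(t/h)}\big)$$
for arbitrary $C$ when the modulus of convexity of $X$ has power type (Theorem 3.1).

The main step is a scalar result, Theorem 3.2. It approximates the arithmetic mean of $k$ numbers by one value of a $p$-harmonic function on a graph whose total weight is polynomial in $k$.

Our exponent $\theta$ is small, and we do not determine the best one. We also leave open whether a polynomial rate holds for self-mappings of arbitrary closed convex subsets of $L^p$.

## 2. Preliminaries and Lemmas

We call $X$ *$q$-convex*, where $q\ge2$, if for some $\kappa\in(0,1]$
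$$\Big\|\frac{x+y}2\Big\|^q+\kappa\Big\|\frac{x-y}2\Big\|^q\le\frac{\|x\|^q+\|y\|^q}2\qquad(x,y\in X). \tag{2.1}$$
This is equivalent to a modulus of convexity of power type $q$. For $1<p<\infty$, the space $L^p$ is $q$-convex with $q=\max(p,2)$; see [3]. Our $L^p$ spaces are real and are taken over $\sigma$-finite measures.

The letter $c$ denotes positive constants that may change from line to line. They depend only on $X$, and only on $p$ when $X=L^p$.

The first lemma is Maurey's sampling lemma [11], combined with the fact that uniformly convex spaces have nontrivial type [10].

**Lemma 2.1** ([10, 11]). *Let $X$ be uniformly convex. There is $\nu>0$ with the following property. If $\operatorname{diam}E\le1$, $x\in\operatorname{conv}E$ and $k\ge1$, then there are $a_1,\dots,a_k\in E$, not necessarily distinct, with $\|x-\frac1k\sum a_i\|\le ck^{-\nu}$. For $L^p$, the exponent $\nu$ depends only on $p$.*

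**Lemma 2.2** ([2]). *If $\zeta$ is uniformly distributed on $[-1,1]^k$ and $y$ is a Euclidean unit vector, then $\langle\zeta,y\rangle$ has a density bounded by $1/\sqrt2$.*

Part (a) of the next lemma is classical. Part (b) uses Browder's approximants [7]. Its purpose is to obtain a bound that is linear in $\varepsilon$.

**Lemma 2.3.** *Let $X$ be $q$-convex and $T:C\to C$ nonexpansive. Let $a,a'\in C$ have residual at most $\varepsilon$, where $\varepsilon>0$, and let $\|a-a'\|\le2$.*

(a) *If $\varepsilon\le1$, every point of $[a,a']$ has residual at most $c\varepsilon^{1/q}$.*

(b) *For every $\eta\in(0,1]$, some $y\in C$ within distance $\eta$ of $(a+a')/2$ has residual at most $c\eta^{1-q}\varepsilon$.*

**Proof.** (a) Let $x\in[a,a']$, $r=\|x-a\|$ and $r'=\|x-a'\|$. Then $\|Tx-a\|\le r+\varepsilon$ and $\|Tx-a'\|\le r'+\varepsilon$. The second inequality shows that $(x+Tx)/2$ has distance at least $r-\varepsilon$ from $a$. Applying (2.1) to $x-a$ and $Tx-a$ gives
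$$\kappa\|(x-Tx)/2\|^q\le(r+\varepsilon)^q-(r-\varepsilon)_+^q\le c\varepsilon .$$

(b) Put $m=(a+a')/2$, $r=\|m-a\|\le1$ and $\lambda=\kappa2^{-q}\eta^q/\varepsilon$. By the contraction principle, there is $y\in C$ with $(1+\lambda)y=m+\lambda Ty$. Then
$$(1+\lambda)\|y-a\|\le r+\lambda(\|y-a\|+\varepsilon).$$
Hence $\|y-a\|\le r+\lambda\varepsilon$, and likewise $\|y-a'\|\le r+\lambda\varepsilon$. Applying (2.1) to $y-a$ and $a'-y$ gives
$$\kappa\|y-m\|^q\le(r+\lambda\varepsilon)^q-r^q\le2^q\lambda\varepsilon=\kappa\eta^q .$$
Finally, $\|y-Ty\|=\|m-y\|/\lambda\le\eta/\lambda$. ∎

The next lemma turns a mean into a convex combination of approximate fixed points. For $1<r<\infty$, let $\mathcal X_r=L^r(\mathbb R/\mathbb Z;X)$, and let $\mathcal C$ be the closed convex set of its $C$-valued elements.

**Lemma 2.4.** *Let the orbit of $x$ under a nonexpansive semigroup on $C$ have diameter at most $D$, and let $0<h\le t$. Define the nonexpansive mapping $U:\mathcal C\to\mathcal C$ by*
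$$(Uz)(s)=T(h)z(s-h/t).$$
*Then the constant function $\sigma_tx$ lies in the closed convex hull of a set $E\subset\mathcal C$ such that $\operatorname{diam}E\le D$ and*
$$\|z-Uz\|\le D(h/t)^{1/r}\qquad(z\in E).$$
*The same holds for one nonexpansive $T:C\to C$, with $T$, $1/n$ and $M_nx$ in place of $T(h)$, $h/t$ and $\sigma_tx$.*

**Proof.** Write $\{\cdot\}$ for the fractional part. Let $E$ consist of the functions $z_u(s)=T(t\{s+u\})x$, $0\le u\le1$. The functions $Uz_u$ and $z_u$ agree unless $\{s+u\}<h/t$, and they differ by at most $D$ everywhere. The map $u\mapsto z_u$ is continuous into $\mathcal X_r$, and $\int_0^1z_u\,du$ is the constant $\sigma_tx$. For one mapping, use $z_u(s)=T^{\lfloor n\{s+u\}\rfloor}x$. ∎

Now let $k\ge3$ be odd, and let $\Delta_k$ be the simplex of probability vectors in $\mathbb R^k$. For $x\in\Delta_k$ with decreasing rearrangement $x^*$, and for $a\in\mathbb R^k$, put
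$$\Phi(x)=\Big(\sum_{2\le i<j\le k}(x_i^*x_j^*)^{1/30}\Big)^{15},\qquad G_a(x)=\min_{\lambda\in\mathbb R}\Big(\sum_ix_i^2(a_i-\lambda)^2\Big)^{1/2}.$$
Then $x_3^*\le\Phi(x)\le k^{30}$, so a point with small $\Phi$ is close to an edge of $\Delta_k$. Fix $b=2^{-30}/3$.

We need a random chord through $x$ on which $\Phi$ is small near both ends. The pairing below is in the spirit of the balancing strategies for searching with lies [16].

**Lemma 2.5.** *Let $x\in\Delta_k$ have positive coordinates. There is a random vector $\xi$, depending measurably on $x$, such that*

(a) *$\sum\xi_i=0$, and $|\xi_i|\le x_i$ for all $i$;*

(b) *$\Phi(x+\tau\xi)\le\Phi(x)/32$ whenever $1-b\le|\tau|\le1$;*

(c) *for every nonconstant $a\in\mathbb R^k$, the variable*
$$\rho=\max\Big\{\frac{|\langle\xi,a\rangle|}{G_a(x)},\ \frac{G_a(x)}{|\langle\xi,a\rangle|}\Big\}$$
*satisfies $\mathbb E\rho^{1/2}\le c_0$, where $c_0$ is an absolute constant.*

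**Proof.** Relabel so that $x_1\ge\dots\ge x_k$, breaking ties by index. With independent uniform signs $\epsilon_i$, set
$$\xi'_{2i}=\epsilon_ix_{2i},\qquad \xi'_{2i+1}=-\epsilon_ix_{2i+1},\qquad \xi'_1=-\sum_{i\ge2}\xi'_i .$$
Independently, take $\zeta$ uniform on $[-1,1]^k$ and condition it on $|\langle\zeta,x\rangle|\le2\|x\|_2$. By Chebyshev's inequality, this event has probability at least $11/12$. Let $P$ be the orthogonal projection onto $x^\perp$, and put
$$\xi''_i=x_i(P\zeta)_i/3,\qquad \xi=(1-b)\xi'+b\xi''.$$

(a) Both $\xi'$ and $\xi''$ have sum zero. Moreover, $|\xi'_1|\le\sum(x_{2i}-x_{2i+1})\le x_1$ and $|(P\zeta)_i|\le3$.

(b) In passing from $x$ to $x+\tau\xi$, every coordinate is multiplied by at most $2$. In each pair $(2i,2i+1)$, one coordinate is multiplied by at most
$$1-(1-b)(1-2b)\le3b=2^{-30}.$$
Call it the loser of the pair.

Put $y_i=x_i^{1/30}$ and $V=\sum_{2\le i<j}y_iy_j$. The terms of $V$ that contain no loser have sum at most
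$$\sum_{i<j}y_{2i}y_{2j}\le\frac12\sum_{i<j}y_{2i}(y_{2j-1}+y_{2j})\le\frac V2 .$$
Each of these terms is multiplied by at most $4^{1/30}$. Every other term is multiplied by at most $\frac12 4^{1/30}$. Omitting the new largest coordinate, instead of the old one, can only decrease the sum. Hence
$$\Phi(x+\tau\xi)\le\big(\tfrac34\,4^{1/30}V\big)^{15}=2(3/4)^{15}\Phi(x)\le\Phi(x)/32 .$$

(c) Let $d=P(x_ia_i)_i$. Then $d_i=x_i(a_i-\lambda)$ for the minimizing $\lambda$, and $\|d\|_2=G_a(x)>0$. We have
$$\langle\xi',a\rangle=\frac{\xi_1'}{x_1}d_1+\sum_i\epsilon_i(d_{2i}-d_{2i+1}),\qquad\langle\xi'',a\rangle=\frac13\langle\zeta,d\rangle .$$
So $Z=\langle\xi,a\rangle/G_a(x)$ satisfies $\mathbb E|Z|\le3$. By Lemma 2.2 and independence, $Z$ has a density bounded by $3/b$. Thus both $\mathbb E|Z|^{1/2}$ and $\mathbb E|Z|^{-1/2}$ are bounded by absolute constants. ∎

## 3. Explicit rates for the ergodic means

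We begin with arbitrary domains. Repeated use of Lemma 2.3(a) takes a $q$-th root of the residual at every step. Lemma 2.3(b) avoids this loss.

**Theorem 3.1.** *Let $X$ be $q$-convex. There are $c_1,c_2>0$, depending only on $X$, such that the function*
$$\psi(\varepsilon)=c_1\exp\big(-c_2\sqrt{\log(1/\varepsilon)}\big),\qquad0<\varepsilon\le1,$$
*has the following property. Assume that*

- *$C\subset X$ is nonempty, closed and convex, and $D>0$;*
- *$T:C\to C$ is nonexpansive;*
- *$S=\{T(s):s\ge0\}$ is a nonexpansive semigroup on $C$.*

*Then*

(i) *if $E\subset C$, $\operatorname{diam}E\le D$ and $\|a-Ta\|\le\varepsilon D$ on $E$, then $\|x-Tx\|\le D\psi(\varepsilon)$ on $\overline{\operatorname{conv}}\,E$;*

(ii) *if the $S$-orbit of $x$ has diameter at most $D$, then $\|\sigma_tx-T(h)\sigma_tx\|\le D\psi(h/t)$ for $0<h\le t$;*

(iii) *if the $T$-orbit of $x$ has diameter at most $D$, then $\|M_nx-TM_nx\|\le D\psi(1/n)$.*

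**Proof.** **(i)** By scaling and continuity, we may take $D=1$ and $x\in\operatorname{conv}E$. The residual of $x$ is at most $3$, so we may also take $\varepsilon$ small.

Fix $j\ge1$, put $\eta=2^{-j}$, and choose $2^j$ points of $E$ by Lemma 2.1. Group them in pairs and replace each pair by the point from Lemma 2.3(b). Repeat until one point is left.

After $i$ rounds, each point is within $i\eta\le1/2$ of the mean of its block of $2^i$ original points. In particular, the mutual distances stay at most $2$, as the lemma requires. Each round multiplies the residual bound by $c\eta^{1-q}$. Therefore
$$\|x-Tx\|\le c2^{-\nu j}+2j2^{-j}+2^{c'j^2}\varepsilon$$
for a constant $c'$. Take the largest $j$ with $2^{c'j^2}\le\varepsilon^{-1/2}$.

**(ii), (iii)** Integrating (2.1) shows that $\mathcal X_q$ is $q$-convex. Apply (i) in that space to the mapping $U$ of Lemma 2.4, and adjust $c_1,c_2$. ∎

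The proof above pays a power of the accuracy in each of logarithmically many rounds. To obtain a polynomial rate, we must pay only a constant factor per round. In $L^p$ we achieve this with a weighted graph.

Consider a finite connected graph with positive edge weights $w_{vv'}$ and a nonempty set of *terminal* vertices. Given real values at the terminals, their *$p$-harmonic extension* is the unique minimizer of
$$\sum_{\text{edges}}w_{vv'}|z_v-z_{v'}|^p .$$
It depends continuously on the terminal values. By truncation, it lies between their minimum and maximum.

For $a\in\mathbb R^k$, write $\bar a=\frac1k\sum a_i$ and $\operatorname{osc}a=\max a_i-\min a_i$.

**Theorem 3.2.** *Let $1<p<\infty$. There is $N=N(p)$ such that for every odd $k\ge3$ there exist*

- *a finite tree with edge weights at least $1$ and total weight at most $k^N$;*
- *a nonterminal root $o$ and a nonempty set of pairwise nonadjacent terminals;*
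- *for each terminal $v$, a random $\pi_v\in\Delta_k$ with at most two nonzero coordinates,*

*with the following property. For every $a\in\mathbb R^k$, the $p$-harmonic extension $z$ of the values $\langle\pi_v,a\rangle$ satisfies*
$$\mathbb E|z_o-\bar a|\le k^{-p-1}\operatorname{osc}a .$$

**Proof.** **Step 1: the tree.** Let $L=\lceil(p+32)\log_2k\rceil$. Let $K\ge1$ be a constant depending on $p$, to be fixed in Step 4. For $i\in\mathbb Z$, put $\tau_i=\operatorname{sgn}(i)(1-b^{|i|})$.

Each vertex $v$ has a rank and a position $x_v\in\Delta_k$. The root has rank $L$ and position $(1/k,\dots,1/k)$. The vertices of rank $0$ are the terminals.

At a vertex $v$ of rank $l\ge1$, draw $\xi_v$ from Lemma 2.5 at $x_v$, using fresh randomness. Put $v_0=v$ and create children $v_i$, $1\le|i|\le l$, with
$$\operatorname{rank}v_i=l-|i|,\qquad x_{v_i}=x_v+\tau_i\xi_v .$$
For $-l<i\le l$, join $v_{i-1}$ to $v_i$ by an edge of weight $K^{L-l}(\tau_i-\tau_{i-1})^{1-p}$. We call this path the *cable* of $v$. Thus a nonterminal child lies on two cables, its parent's and its own.

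The graph and its weights are deterministic. There are $3^L$ vertices, and every weight lies in $[1,(Kb^{-p})^L]$. So the total weight is at most $k^N$ for some $N=N(p)$.

Coordinatewise, $b^{|i|}x_v\le x_{v_i}\le2x_v$. Hence all positions have positive coordinates, and
$$b^{|i|}G_a(x_v)\le G_a(x_{v_i})\le2G_a(x_v). \tag{3.1}$$

At a terminal, obtain $\pi_v$ from $x_v$ by moving all the mass outside its two largest coordinates to the largest one. Then
$$|\langle\pi_v-x_v,a\rangle|\le k\,\Phi(x_v)\operatorname{osc}a . \tag{3.2}$$

**Step 2: the equation for the error.** We may assume that $a$ is nonconstant. Put
$$e(v)=z_v-\langle x_v,a\rangle,\qquad u_v=\langle\xi_v,a\rangle,\qquad m_i^v=\frac{e(v_i)-e(v_{i-1})}{\tau_i-\tau_{i-1}} .$$
Let $\rho_v$ be the variable of Lemma 2.5(c) at $v$. Almost surely, all the $u_v$ are nonzero.

Write $\phi(r)=|r|^{p-1}\operatorname{sgn}r$. Differentiating the energy at a nonterminal child $v'=v_n$, $n\ge1$, gives
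$$\phi(u_v+m^v_{n+1})-\phi(u_v+m^v_n)=K^n\big[\phi(u_{v'}+m_0^{v'})-\phi(u_{v'}+m_1^{v'})\big]. \tag{3.3}$$
At the root it gives $e(o)=\frac12(e(o_1)+e(o_{-1}))$.

For $r>0$, set
$$\Psi(u,r)=\phi(u+r)-\phi(u-r)=(p-1)\int_{u-r}^{u+r}|y|^{p-2}\,dy .$$
Up to constants depending on $p$, this is $(|u|+r)^{p-2}r$. Suppose that $0<d\le M$ and $R^{-1}\le|u/u'|\le R$. Then $(|u|+M)/(|u'|+d)$ lies between $1/R$ and $RM/d$. Treating $p\ge2$ and $p<2$ separately, we obtain
$$\Psi(u,M)\le c\,(RM/d)^p\,\Psi(u',d). \tag{3.4}$$

**Step 3: a positive error passes to a child.** Call $v$ *active* if $e(v)>0$ and either $v$ is a terminal or
$$\max\{e(v_1),e(v_{-1})\}\ge e(v)/2 .$$
The root is active whenever $e(o)>0$.

We claim that every active nonterminal $v$ has an active child $v_i$ with
$$e(v)\le\Theta_i^v\,e(v_i). \tag{3.5}$$
Here $\Theta^v_{\pm1}=4$, and for $|i|\ge2$,
$$\Theta_i^v=c\,(\rho_v\rho_{v'})^{1/2}\,b^{-|i|}K^{-(|i|-1)/(2p)},\qquad v'=v_{i-\operatorname{sgn}i}.$$

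By symmetry, suppose that $e(v_1)\ge e(v)/2$. Then $m_1^v\ge-\frac34e(v)$. Suppose inductively that $m_1^v,\dots,m_n^v\ge-\frac34e(v)$. Since $\tau_n<1$, we have $e(v_n)\ge e(v)/4$.

If $v'=v_n$ is not active, then it is nonterminal, and
$$m_0^{v'}>e(v')/2,\qquad m_1^{v'}<-e(v')/2 .$$
With $d=e(v)/8$, equation (3.3) gives
$$\phi(u_v+m^v_{n+1})-\phi(u_v+m^v_n)\ge K^n\Psi(u_{v'},d)>0. \tag{3.6}$$
So $m_{n+1}^v>m_n^v$, and the induction continues.

The cable ends at a terminal. Hence there is a first $i\ge1$ for which $v_i$ is active, and
$$e(v)\le4e(v_i). \tag{3.7}$$
If $i=1$, the claim is proved.

If $i\ge2$, put $v'=v_{i-1}$ and $M=b^{-i}e(v_i)$. Since $e(v')>0$ and $\tau_i-\tau_{i-1}\ge b^i$, we have $m_i^v\le M$. By (3.7), we also have $m_{i-1}^v\ge-M$ and $d\le M$. Thus (3.6), with $n=i-1$, yields
$$K^{i-1}\Psi(u_{v'},d)\le\Psi(u_v,M).$$
By (3.1), we may use (3.4) with $R=b^{-i}\rho_v\rho_{v'}$. This gives
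$$e(v)\le c\,\rho_v\rho_{v'}\,b^{-2i}K^{-(i-1)/p}\,e(v_i).$$
The geometric mean of this inequality and (3.7) is (3.5).

**Step 4: expectations.** Define $Y(v)=\Phi(x_v)$ at terminals, and
$$Y(v)=\sum_{1\le|i|\le l}\Theta_i^v\,Y(v_i)$$
at vertices of rank $l\ge1$. By (3.2) and (3.5), every active vertex satisfies $e(v)\le kY(v)\operatorname{osc}a$. Replacing $a$ by $-a$ changes the sign of $e$ and leaves $Y$ unchanged. Therefore
$$|e(o)|\le k\,Y(o)\operatorname{osc}a . \tag{3.8}$$

We prove by induction on the rank $l$ that
$$\mathbb E[Y(v)\mid x_v]\le2^{-l}\Phi(x_v).$$
Given $x_v$ and $\xi_v$, the variable $Y(v_i)$ is independent of $\Theta_i^v$, because the remaining randomness in $\Theta_i^v$ belongs to a different child. Also, two applications of Lemma 2.5(c), conditioning first on $\xi_v$, give
$$\mathbb E[(\rho_v\rho_{v'})^{1/2}\mid x_v]\le c_0^2 .$$
The induction hypothesis and Lemma 2.5(b) now yield
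$$\mathbb E[Y(v)\mid x_v]\le\frac{2^{-l}\Phi(x_v)}{32}\Big(16+c\sum_{i\ge2}(2/b)^iK^{-(i-1)/(2p)}\Big).$$
The constant $c$ does not depend on $K$. Choose $K=K(p)$ so large that the bracket is at most $32$. This closes the induction.

By (3.8),
$$\mathbb E|z_o-\bar a|\le k^{31}2^{-L}\operatorname{osc}a\le k^{-p-1}\operatorname{osc}a .\qquad∎$$

We now prove the main theorem. A nonexpansive mapping cannot increase the energy of a configuration. So if it nearly fixes the terminals, it nearly fixes the minimizer. For exact fixed points and a star-shaped graph, this is the idea behind the minimal points of Beauzamy and Maurey [5].

**Theorem 3.3.** *Let $1<p<\infty$. There are $c>0$ and $\theta\in(0,1]$, depending only on $p$, with the following property. Assume that*

- *$C$ is a closed convex nonexpansive retract of $X=L^p(\Omega)$, for instance $C=X$, and $D>0$;*
- *$T:C\to X$ is nonexpansive;*
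- *$S=\{T(s):s\ge0\}$ is a nonexpansive semigroup on $C$.*

*Then*

(i) *if $0<\varepsilon\le1$, $E\subset C$, $\operatorname{diam}E\le D$ and $\|a-Ta\|\le\varepsilon D$ on $E$, then $\|x-Tx\|\le cD\varepsilon^\theta$ on $\overline{\operatorname{conv}}\,E$;*

(ii) *if the $S$-orbit of $x$ has diameter at most $D$, then $\|\sigma_tx-T(h)\sigma_tx\|\le cD(h/t)^\theta$ for $0<h\le t$;*

(iii) *if $T(C)\subset C$ and the $T$-orbit of $x$ has diameter at most $D$, then $\|M_nx-TM_nx\|\le cDn^{-\theta}$.*

**Proof.** **(i)** Replacing $T$ by $TQ$, where $Q$ is the retraction, we may assume that $C=X$. As before, take $D=1$, $x\in\operatorname{conv}E$ and $\varepsilon$ small. Put $q=\max(p,2)$.

For odd $k\ge3$, choose $a_1,\dots,a_k\in E$ by Lemma 2.1, and let $\bar a$ be their mean. Write $a(\omega)=(a_i(\omega))_i$ for $\omega\in\Omega$. Then
$$\int_\Omega(\operatorname{osc}a(\omega))^p\le2^p\sum_i\|a_i-a_1\|^p\le2^pk .$$

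Apply Theorem 3.2 to $a(\omega)$, using the same random labels for every $\omega$. We obtain functions $z_v\in L^p$ whose mutual distances are at most $2k$. Since $|z_o-\bar a|\le\operatorname{osc}a$ pointwise, Fubini's theorem gives
$$\mathbb E\|z_o-\bar a\|^p\le k^{-p-1}\,2^pk .$$
Fix labels for which $\|z_o-\bar a\|\le2/k$.

The family $(z_v)$ minimizes the energy at every $\omega$. It therefore minimizes $\sum w_{vv'}\|z_v-z_{v'}\|^p$ among all $L^p$-valued families with the same terminal values. Each terminal value lies on a segment $[a_i,a_j]$. By Lemma 2.3(a), its residual is at most $\varepsilon'=c\varepsilon^{1/q}\le1$.

Put $z_v'=z_v$ at terminals and $z_v'=Tz_v$ elsewhere. For an edge $vv'$, write $g=z_v-z_{v'}$ and $g'=z'_v-z'_{v'}$. Then $\|g'\|\le\|g\|+\varepsilon'\le3k$. By (2.1) and the concavity of $r\mapsto r^{p/q}$,
$$\Big\|\frac{g+g'}2\Big\|^p\le(\|g\|+\varepsilon')^p-\frac{p\kappa}q(3k)^{p-q}\Big\|\frac{g-g'}2\Big\|^q .$$

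Multiply by the weights and sum over the edges. The family $(z+z')/2$ has the prescribed terminal values, so the sum on the left is at least $\sum w_{vv'}\|g\|^p$. Hence
$$\sum w_{vv'}\|g-g'\|^q\le c\,k^{N+q-1}\varepsilon' .$$
All weights are at least $1$, and the root is joined to a terminal by at most $k^N$ edges. Summing $g-g'$ along such a path gives
$$\|z_o-Tz_o\|\le c\,k^{2N+1}\varepsilon^{1/q^2}.$$
Consequently,
$$\|x-Tx\|\le ck^{-\nu}+4/k+c\,k^{2N+1}\varepsilon^{1/q^2}.$$
Choose an odd $k$ of order $\varepsilon^{-1/(q^2(2N+2))}$. Then all three terms are bounded by a constant times a positive power of $\varepsilon$.

**(ii), (iii)** The space $\mathcal X_p$ is again an $L^p$ space. Applying $Q$ pointwise retracts it nonexpansively onto $\mathcal C$. Apply (i) to the mapping $U$ of Lemma 2.4, and replace $\theta$ by $\theta/p$. ∎

## 4. Application

We first obtain a rate for the semigroup residual of algorithm (1.2) in $L^p$. Only the boundedness of $\{\omega_n\}$ is used, so it does not matter which system of equilibrium problems produces that sequence.

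**Corollary 4.1.** *Let $1<p<\infty$, and let $Q$ be a nonexpansive retraction of $L^p$ onto $C$. Let $S$ be a nonexpansive semigroup on $C$ with $F(S)\ne\emptyset$. Let $f$ be a contraction on $L^p$, $A$ a bounded linear operator and $\gamma>0$. Suppose that $\{x_n\}$ and $\{\omega_n\}$ are bounded sequences satisfying (1.2), where*

(C1) $\alpha_n=O(1/n)$;

(C2) $0\le\beta_n\le\beta<1$;

(C3) $t_n\ge n$.

*Then, with $\theta$ as in Theorem 3.3,*
$$\sup_{0\le h\le1}\|x_n-T(h)Qx_n\|=O(n^{-\theta^2}).$$

**Proof.** Put $\Lambda_n=\sigma_{t_n}Q\omega_n$. The orbits of the points $Q\omega_n$ are uniformly bounded, because $F(S)\neq\emptyset$. By Theorem 3.3(ii), $\Lambda_n$ has residual $O(n^{-\theta})$ for $T(h)Q$, uniformly in $h\le1$.

By (1.2) and (C1),
$$x_{n+1}=\beta_nx_n+(1-\beta_n)\Lambda_n+O(1/n).$$
Iterate this from $m=\lfloor n/2\rfloor$. It follows that $x_n$ is within $O(1/n+\beta^{n-m})$ of $\operatorname{conv}\{\Lambda_m,\dots,\Lambda_{n-1}\}$. Now apply Theorem 3.3(i) to $T(h)Q$. ∎

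The estimate also extends to the strongly regular summation methods considered by Brézis and Browder [6].

**Corollary 4.2.** *Under the assumptions of Theorem 3.3(iii), let $y=\sum_{i\ge0}\lambda_iT^ix$, where $\lambda_i\ge0$ and $\sum\lambda_i=1$. If*
$$v=\lambda_0+\sum_{i\ge0}|\lambda_{i+1}-\lambda_i|<1,$$
*then $\|y-Ty\|\le cD\,v^{\theta^2/2}$.*

**Proof.** For $r>0$, split the finite set $\{i:\lambda_i>r\}$ into maximal intervals $I$. Let $y_I$ be the mean of $T^ix$ over $i\in I$. Then
$$y=\int_0^\infty\sum_I|I|\,y_I\,dr,\qquad\int_0^\infty\sum_I|I|\,dr=1,\qquad\int_0^\infty\sum_I1\,dr\le v .$$
The intervals with $|I|<v^{-1/2}$ have total weight at most $v^{1/2}$. So $y$ is within $Dv^{1/2}$ of the closed convex hull of the remaining $y_I$. By Theorem 3.3(iii), these points have residual at most $cDv^{\theta/2}$. For small $v$, Theorem 3.3(i) completes the proof. Otherwise use $\|y-Ty\|\le3D$. ∎

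## 5. Examples

The first example shows that the exponent must depend on $p$. In particular, the Hilbert space rate $n^{-1/2}$ fails for $p>2$.

**Example 5.1.** Give $\mathbb R^2$ the $p$-norm. For $n\ge2$, put
$$\varepsilon=\frac1{4n},\qquad\delta=(1-(1-\varepsilon)^p)^{1/p}\ge\varepsilon^{1/p}.$$
The mapping
$$T(x,y)=\big(-(1-\varepsilon)x,\ \delta(1-|x|)\big)$$
is nonexpansive, and the orbit of $(1,0)$ has diameter at most $3$. The first coordinate of $M_n(1,0)$ lies in $[0,1/n]$, and the second is at most $\delta n\varepsilon=\delta/4$. Its residual is therefore at least $\delta/4\ge\frac14(4n)^{-1/p}$. Hence $\theta\le1/p$ in Theorem 3.3(iii).

The second example shows that the retraction hypothesis cannot be removed from Theorem 3.3(i), where $T$ need not be a self-mapping. It also shows that (1.3) has no power-type form.

**Example 5.2.** *Let $1<p<\infty$, with $p$ not an even integer, and let $j\ge1$. There are a simplex $\Delta\subset L^p[0,1]$ of diameter at most $2$ and a constant $c_j>0$ with the following property. For every small $\varepsilon>0$, some nonexpansive $T:\Delta\to L^p[0,1]$ moves each vertex by at most $\varepsilon$ and the barycenter by at least $c_j\varepsilon^{2^{-j}}$.*

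Take a full-dimensional simplex $\Delta$ in the Euclidean unit ball of $V=\mathbb R^{2^j}$, with barycenter $0$. Let $Z_l$ be the union of its faces with at most $2^l$ vertices. The set $U_j=\{0\}$ is disjoint from $Z_j$. We construct functions for $l=j,j-1,\dots,1$.

Suppose that $U_l\subset\Delta$ is compact and disjoint from $Z_l$. Let $x\in U_l$ and let $u$ be a unit vector. The two rays $x\pm\mathbb R_+u$ cannot both meet $Z_{l-1}$, since otherwise $x\in Z_l$. After changing the sign of $u$ if necessary, we can choose a narrow simplicial cone $\mathcal K=\bigcap_i\{\ell_i\ge0\}$ and a point $x'$ such that
$$u\in\operatorname{int}\mathcal K,\qquad x\in x'+\operatorname{int}\mathcal K,\qquad(x'+\mathcal K)\cap Z_{l-1}=\emptyset .$$

Put $f(y)=\prod_i\exp(-1/\ell_i(y-x'))$ in the interior of $x'+\mathcal K$, and $f=0$ elsewhere. Choose a smooth odd function $\chi$ on the unit sphere, with $\chi(u)>0$ and $\{\chi>0\}\subset\mathcal K$. Then $\chi(u')\partial_{u'}f(y)$ is nonnegative everywhere and positive at $(y,u')=(x,\pm u)$.

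By compactness, there are finitely many such pairs $(f_\alpha,\chi_\alpha)$, $\alpha\in I_l$, for which
$$P_l(y,u)=\sum_{\alpha\in I_l}\chi_\alpha(u)\,\partial_uf_\alpha(y)$$
is positive for all $y\in U_l$ and all unit $u$. Let $U_{l-1}=\Delta\cap\bigcup_{\alpha\in I_l}\operatorname{supp}f_\alpha$. This compact set is disjoint from $Z_{l-1}$, so the construction continues.

Put $H_l=\sum_{\alpha\in I_l}(\partial_uf_\alpha)^2$. On $\Delta$, the function $H_l$ vanishes outside $U_{l-1}$. Hence there is a constant $B$ such that, on $\Delta$,
$$H_1\le B,\qquad H_l\le BP_{l-1}\quad(l\ge2).$$

Let $I$ be the disjoint union of the sets $I_l$. On $V\oplus\mathbb R^I$, choose an even, $2$-homogeneous function $W$, smooth away from the origin, such that
$$W(v,w)=|v|\sum_\alpha w_\alpha\chi_\alpha(v/|v|)\qquad\text{when }|w|\le|v|,\ v\ne0 .$$
Set $\|z\|^2=|z|^2+2\tau W(z)$.

Since $p$ is not an even integer, the transform $g\mapsto\int|\langle\cdot,y\rangle|^pg(y)\,dy$ is a topological automorphism of the smooth even functions on the sphere [13]. As $\tau\to0$, the function $\|\cdot\|^p$ tends to $1$ in $C^\infty$ on the sphere. So for some $\tau\in(0,1]$ it is the transform of a positive function. Then $\|\cdot\|$ is a norm, and the space embeds isometrically in $L^p[0,1]$.

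Put $\delta_0=\varepsilon$ and $\delta_l=(\tau\delta_{l-1}/B)^{1/2}$. Define
$$Ty=\big((1-\varepsilon)y,\ (-\delta_lf_\alpha(y))_{l,\ \alpha\in I_l}\big),\qquad y\in\Delta .$$
For small $\varepsilon$ and unit $u\in V$,
$$\|\partial_uT\|^2=(1-\varepsilon)^2+\sum_l\delta_l^2H_l-2\tau(1-\varepsilon)\sum_l\delta_lP_l\le(1-\varepsilon)^2+\varepsilon\le1 .$$
So $T$ is nonexpansive. All the $f_\alpha$ vanish at the vertices, which therefore move by at most $\varepsilon$. For $\alpha\in I_j$ we have $f_\alpha(0)>0$. Since $\delta_j$ is a constant multiple of $\varepsilon^{2^{-j}}$, we get $\|T0\|\ge c_j\varepsilon^{2^{-j}}$.

Finally, apply (1.3) to the vertices with equal weights. The right-hand side is at most $2\varepsilon$, and the argument of $\Gamma$ is $\|T0\|$. Since $j$ is arbitrary, no function $\Gamma(r)=cr^m$ satisfies (1.3) for all convex subsets of $L^p[0,1]$ of diameter at most $2$.

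## References

[1] J.-B. Baillon, *Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert*, C. R. Acad. Sci. Paris Sér. A, **280** (1975), 1511–1514.

[2] K. Ball, *Cube slicing in $\mathbb R^n$*, Proc. Amer. Math. Soc., **97** (1986), 465–473.

[3] K. Ball, E. A. Carlen and E. H. Lieb, *Sharp uniform convexity and smoothness inequalities for trace norms*, Invent. Math., **115** (1994), 463–482.

[4] H. H. Bauschke and T. T. Tung, *Cesàro means of firmly nonexpansive iterates need not converge strongly*, arXiv:2605.25491 (2026).

[5] B. Beauzamy and B. Maurey, *Points minimaux et ensembles optimaux dans les espaces de Banach*, J. Funct. Anal., **24** (1977), 107–139.

[6] H. Brézis and F. E. Browder, *Nonlinear ergodic theorems*, Bull. Amer. Math. Soc., **82** (1976), 959–961.

[7] F. E. Browder, *Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces*, Arch. Rational Mech. Anal., **24** (1967), 82–90.

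[8] R. E. Bruck, *On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces*, Israel J. Math., **38** (1981), 304–314.

[9] A. Freund and U. Kohlenbach, *Bounds for a nonlinear ergodic theorem for Banach spaces*, Ergodic Theory Dynam. Systems, **43** (2023), 1570–1593.

[10] G. Pisier, *Sur les espaces de Banach qui ne contiennent pas uniformément de $\ell^1_n$*, C. R. Acad. Sci. Paris Sér. A, **277** (1973), 991–994.

[11] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle 1980–1981, Exp. 5, École Polytechnique, Palaiseau.

[12] S. Plubtieng and R. Punpaeng, *Fixed point solutions of variational inequalities for nonexpansive semigroups in Hilbert spaces*, Math. Comput. Modelling, **48** (2008), 279–286.

[13] B. Rubin, *Intersection bodies and generalized cosine transforms*, Adv. Math., **218** (2008), 696–727.

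[14] H. R. Sahebi and S. Ebrahimi, *An explicit viscosity iterative algorithm for finding the solutions of a general equilibrium problem systems*, Tamkang J. Math., **46** (2015), 193–216.

[15] T. Shimizu and W. Takahashi, *Strong convergence to common fixed points of families of nonexpansive mappings*, J. Math. Anal. Appl., **211** (1997), 71–83.

[16] J. Spencer, *Ulam's searching game with a fixed number of lies*, Theoret. Comput. Sci., **95** (1992), 307–321.
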